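# Constant Regret for BudgetRatio: A Short Proof from One Offline Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vera, Arlotto, Gurvich, and Levin study BudgetRatio, a policy that allocates restocked resources by resolving a packing linear program (LP). Their main theorem states that the policy has constant regret, tolerates errors in its parameters, and is a bid-price control. We give a short proof of all four items. The regret bound comes from fixing one offline solution and examining one period: the first in which the policy takes an action more often than that solution does. No value function, compensation, or drift estimate is needed. The only results we quote are the existence of an optimal basis and Hoeffding's inequality. The printed theorem omits conditions on the thresholds and on the restock forecast. We supply them and show by example that the theorem fails if they are dropped.

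**Keywords:** online packing • regret • resolving • restock • bid prices

## 1. Introduction

A controller receives one request in each of $T$ periods and must accept or reject it at once. A request has type $j$ with probability $p_j$. If accepted, it pays $v_j$ and uses the resources listed in column $j$ of a matrix $A$. Inventory is restocked at random, at mean rates $\varrho$. The regret is the expected reward lost relative to a controller who sees all arrivals in advance.

With inventory $I^t$ on hand in period $t$, BudgetRatio solves

$$\max\ v'y\quad\text{s.t.}\quad Ay\le \frac{I^t}{T-t}+\varrho,\qquad 0\le y\le p. \tag{1}$$

It accepts a type-$j$ request if stock permits and $y_j/p_j$ reaches a threshold. Vera et al. [11, theorem 1] bound its regret independently of the horizon and the initial inventory. They do so by dividing the space of right-hand sides of (1) into regions and cones and following the inventory process through them.

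### 1.1. Methodology: Subtracting Decisions from the Offline Solution

The offline solution prescribes how many requests of each type to accept and how many to reject. Subtract the policy's decisions from these numbers, one at a time, and stop just before one of them would become negative. If $m$ periods remain, the policy loses at most $m+1$ rewards.

Optimality in an LP depends only on which variables are positive, so the remainder is still an optimal solution. It assigns less than one unit to the action the policy is about to take. The policy's own LP, scaled by $m$, assigns that action an amount of order $m$. The right-hand sides of the two LPs must then differ by order $m$. Up to one request, their difference is the deviation of the last $m$ periods' arrivals from their mean. Hence $m$ has an exponential tail.

### 1.2. Implications

**1.2.1. Restock.** Stockouts need not be prevented. Under slow restock, (1) already rejects a fixed share of every type that is out of stock, so a forced rejection is like any other. The thresholds therefore need no tuning to the restock rates.

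**1.2.2. Misspecification.** An error in the demand forecast is equivalent to a shift of the budget in (1). This gives an explicit tolerance for every matrix $A$.

## 2. Model and Overview of Results

We use the model of [11]. There are $d$ resources and $n$ types. The matrix $A\in\{0,1\}^{d\times n}$ has nonzero columns $A_j$, all $p_j$ and $v_j$ are positive, and $I^0\in\mathbb N^d$. In each period, a unit of resource $i$ arrives with probability $\varrho_i$, and then one request arrives. Periods are independent.

Let $\mathfrak Z^t$, $Z^t$, and $Y^t$ count the restocked units, the requests, and the accepted requests in periods $1,\dots,t$. The decision in period $t$ sees the inventory and the *budget ratio*

$$I^t=I^0+\mathfrak Z^t-AY^{t-1},\qquad R^t=\frac{I^t}{T-t}+\varrho .$$

A type-$j$ request can be accepted only if $I^t\ge A_j$. The ratio is undefined at $t=T$, where any feasible rule may be used.

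### 2.1. The Primal Algorithm

For $b=(R,D)\ge0$, the packing problem in standard form is

$$\mathrm{LP}(b):\quad \max\{\bar v'x:\ \bar Ax=b,\ x\ge0\},\qquad \bar A=\begin{bmatrix}A&0&\mathbf I_d\\ \mathbf I_n&\mathbf I_n&0\end{bmatrix},\quad \bar v=(v,0,0).$$

Here $x=(y,u,s)$ lists accepted demand, rejected demand, and unused resources. The benchmark $V^*_{\rm off}(T,I^0)$ is the expected value of $\mathrm{LP}(I^0+\mathfrak Z^T,Z^T)$, and $V_{\rm on}(T,I^0)$ is the policy's expected reward.

As in [11], each reward is first increased by an independent uniform variable on $[0,1/T]$. This changes the regret by at most one, and $v$ now denotes the perturbed vector.¹ Almost surely its entries are linearly independent over the rationals. The edges of the feasible polytope have rational directions, so every $\mathrm{LP}(b)$ has a unique solution $x(b)=(y(b),u(b),s(b))$. We call a vector $x\ge0$ *optimal* if it solves $\mathrm{LP}(\bar Ax)$.

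**Algorithm 1 (BudgetRatio).** Given thresholds $\theta_1,\dots,\theta_n$, accept a type-$j$ request in period $t<T$ if and only if $I^t\ge A_j$ and $y_j(R^t,p)\ge\theta_jp_j$.

**2.1.1. LP Terminology.** A basis $\mathcal B$ is a set of $n+d$ variables whose columns in $\bar A$ form an invertible matrix, also written $\mathcal B$. Its dual vector is $\lambda(\mathcal B)=(\mathcal B^{-1})'\bar v_{\mathcal B}$, and the *reduced cost* of variable $k$ is $\bar A_k'\lambda(\mathcal B)-\bar v_k$. The basis is *optimal at $b$* if all reduced costs are nonnegative and $\mathcal B^{-1}b\ge0$. In that case, $x(b)$ is $\mathcal B^{-1}b$ padded with zeros. Because $\mathrm{LP}(b)$ is feasible and bounded, it has an optimal basis [3, chapter 3].

Let $c$ be the largest absolute entry of $\mathcal B^{-1}$ over all bases. The basis $(u,s)$ shows that $c\ge1$. Set $\kappa=1$ if every entry of $A$ is one, and $\kappa=cd$ otherwise.

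**2.1.2. Centroids.** For a set $\mathcal K$ of types, let $r_{\mathcal K}(q)=\sum_{j\in\mathcal K}q_jA_j$. Let $p_{\mathcal K}$ equal $p$ on $\mathcal K$ and zero elsewhere. The set $\mathcal K$ is a *centroid* if

$$x^{\mathcal K}:=(p_{\mathcal K},p_{\mathcal K^c},0)$$

is optimal.² A basis is *associated with* a centroid $\mathcal K$ if it is optimal at $\bar Ax^{\mathcal K}=(r_{\mathcal K}(p),p)$.

### 2.2. The Max-Bid-Price Algorithm

Let $\mathcal K=\{j:y_j(R^t,p)\ge\theta_jp_j\}$, which is a centroid by Lemma 3 below. Let $\Lambda_{\mathcal K}$ consist of the dual vectors of its associated bases. Write $j\in\partial(\mathcal K)$ if $\sum_{l\in\mathcal K}A_l\not\ge A_j$. The control of [11, definition 2] accepts type $j$ if and only if $I^t\ge A_j$ and

$$v_j\ \ge\ \max_{\lambda\in\Lambda_{\mathcal K}}\bar A_j'\lambda+2v_j\mathbb 1_{\{j\in\partial(\mathcal K)\}}, \tag{2}$$

where $\bar A_j$ is the column of $y_j$.

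### 2.3. Main Results

The following assumption and definitions are those of [11].

**Assumption 1 (Slow Restock).** *If $\mathcal K$ is a centroid and $(r_{\mathcal K}(p))_i>0$, then $\varrho_i<(r_{\mathcal K}(p))_i$.*

**Definition 1.** The bases are *$\delta$-complementary* if, in every basis associated with a centroid, every nonbasic variable has reduced cost at least $\delta$.

**Definition 2.** The centroids are *$\delta$-separated* if $|(r_{\mathcal K}(p)-r_{\mathcal K'}(p))_i|\ge\delta$ for all centroids $\mathcal K\ne\mathcal K'$ and all $i$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $0<\theta_j<1$ for all $j$.*

*i. Constant regret. There is a constant $M$, independent of $T$ and $I^0$, such that* BudgetRatio *satisfies*

$$V^*_{\rm off}(T,I^0)-V_{\rm on}(T,I^0)\le M.$$

*ii. Robustness to rewards. The same bound holds for the algorithm run with $\tilde v$ in place of $v$, if the bases are $\delta$-complementary and*

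$$|v-\tilde v|_\infty\le\frac{\delta}{c(d+2)}. \tag{3}$$

*iii. Robustness to probabilities. Let the algorithm use $\tilde p>0$ and $\tilde\varrho\ge0$ in place of $p$ and $\varrho$. Put $\Delta=\max_{\mathcal K}|r_{\mathcal K}(p)-r_{\mathcal K}(\tilde p)|_\infty$, the maximum being over centroids. The regret is bounded independently of $T$ and $I^0$ if*

$$\kappa\big(\Delta+|\varrho-\tilde\varrho|_\infty\big)<\min_j\ p_j\min\{\theta_j,1-\theta_j\}. \tag{4}$$

*In particular, this holds if all $\theta_j=1/2$, the centroids are $\delta$-separated, and*

$$\Delta\le\delta/4,\qquad|\varrho-\tilde\varrho|_\infty<\delta/4. \tag{5}$$

*iv. Bid prices. If the bases are $\delta$-complementary for some $\delta>0$, then Algorithm 1 and the control (2) make the same decisions on every sample path.*

**Remark 1 (Corrections to the Printed Statement).** Read literally, [11, theorem 1] is false, and Theorem 1 corrects it in two respects.

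The first concerns thresholds. The analysis in [11, equation (17)] uses $\theta_j=1/2$. The printed algorithm instead uses

$$\theta_jp_j=\alpha\big(p_j+\bar\varrho_j\mathbb 1_{\{\bar\varrho_j>\alpha p_j\}}\big),\qquad \bar\varrho_j=\max_{i:A_{ij}=1}\varrho_i,\quad \alpha\in(0,1). \tag{6}$$

Theorem 1 covers the former choice, and it covers (6) whenever (6) gives $\theta_j<1$. That includes every $\alpha$ if there is no restock, and every $\alpha<\min_jp_j/2$ in general. For larger $\alpha$, (6) can give $\theta_j>1$ and linear regret (Example A.1). We make no claim for $\theta_j=1$.

The second concerns item (iii). The printed version asks only that $\Delta\le\delta/4$ and that the estimates satisfy slow restock. The regret can then be linear if $\tilde\varrho$ is far from $\varrho$ (Example A.2) or if the thresholds are far from $1/2$ (Example A.3).

**Remark 2 (Where Theorem 1 Is Stronger).** We do not need the inequality $\varrho_i<\alpha(r_{\mathcal K}(p))_i$ used in [11, section 4.1], nor slow restock for the estimates. Condition (4) also gives a positive tolerance for every $A$, whereas Definition 2 can hold with $\delta>0$ only if all entries of $A$ are one (Section 6.1).

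### 2.4. Related Work

**2.4.1. Online Packing.** Arlotto and Gurvich [1] prove constant regret for one resource. The shortest earlier argument known to us is the compensated coupling of Vera and Banerjee [12], developed further in [2, 13]. It gives item (i) without restock and with $\theta_j=1/2$. It defines an offline value at every state, decomposes the regret over periods, and bounds the compensation owed for each disagreement with offline. It then bounds the probability of a disagreement by concentration and the sensitivity theorem of Mangasarian and Shiau [9].

From [12] we take the comparison of the resolved LP with a hindsight LP through their right-hand sides. We make this comparison only once, which removes the value function, the decomposition, and the compensation bound. Uniqueness of solutions lets the elementary Lemma 2 replace [9]. The cost is a cruder constant, because we give up every period after the first disagreement.

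A bound in terms of a first inconsistent decision appears in [11, proposition 1]. Consistency there refers to the offline basis, and unused inventory needs a separate estimate. We compare counts of decisions with the offline solution itself, as Reiman and Wang [10] and Bumpensanti and Wang [4] do for policies that resolve infrequently. The principle that a policy need only choose actions with substantial weight in the fluid solution also underlies [2, 7, 8].

**2.4.2. Restock.** Chen et al. [5] study replenishment without a slow-restock assumption and show that regret of order $\sqrt T$ can be unavoidable; see also [11, appendix A].

**2.4.3. Parametric Linear Programming.** Lemmas 1 and 2 are classical in substance (see Walkup and Wets [14]), and we prove them in full. Our proofs of items (ii) and (iv) keep two ideas of [11]: checking that reduced costs stay positive, and moving the budget in the direction $-A_j$. They do not use its description of the action regions.

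## 3. Overview of the Approach

Record a policy's decisions in the vector

$$X^t=(Y^t,\ Z^t-Y^t,\ 0).$$

The decision in period $t$ adds one to a single coordinate $k(t)$ of this vector. That coordinate is $y_j$ if a type-$j$ request is accepted and $u_j$ if it is rejected.

**Definition 3 (Margin).** A feasible policy has *margin* $\gamma>0$ if, on every sample path,

$$x_{k(t)}(R^t,p)\ge\gamma\qquad\text{for all }t<T.$$

The LP in this definition uses the true parameters, whichever parameters the policy uses.

**Proposition 1 (A Regret Criterion).** *A policy with margin $\gamma$ has regret at most $C\max_jv_j$, where $C$ depends only on $A$ and $\gamma$.*

**Proposition 2 (Stockouts).** *Under Assumption 1, there is a $\gamma_0>0$, depending only on $(A,p,\varrho)$, such that $u_j(R^t,p)\ge\gamma_0$ whenever $t<T$ and $I^t\not\ge A_j$.*

**Proof of Theorem 1(i).** If BudgetRatio accepts type $j$, then $y_j(R^t,p)\ge\theta_jp_j$. If it rejects because the threshold is not reached, then $u_j(R^t,p)>(1-\theta_j)p_j$. If it rejects for lack of stock, then $u_j(R^t,p)\ge\gamma_0$. The policy thus has a margin independent of $T$ and $I^0$, and Proposition 1 applies. □

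## 4. Parametric Structure of the LP

We need three facts about the LP. The proofs of the lemmas, each a few lines long, are collected in Appendix B.

**Lemma 1 (Supports).** *If $x$ is optimal, then so is every $z\ge0$ whose support is contained in that of $x$.*

**Lemma 2 (Continuity).** *For all $b,\hat b\ge0$, we have $|x(b)-x(\hat b)|_\infty\le c|b-\hat b|_1$. For all $R,\hat R\ge0$, we have $|y(R,p)-y(\hat R,p)|_\infty\le\kappa|R-\hat R|_\infty$.*

**Lemma 3 (Centroids from Solutions).** *Let $D>0$ and $(y,u,s)=x(R,D)$. Every set $\mathcal K$ with $y>0$ on $\mathcal K$ and $u>0$ off $\mathcal K$ is a centroid. In particular, $\{j:y_j\ge\theta_jD_j\}$ is a centroid whenever all $\theta_j\in(0,1]$.*

## 5. Analysis of the Policy

### 5.1. Proof of Proposition 1

Fix a sample path, and let $x^*=x(I^0+\mathfrak Z^T,Z^T)$ be the offline solution. Let $\tau$ be the first $t<T$ with $X^t\not\le x^*$, or $\tau=T$ if there is none. Put

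$$m=T-\tau,\qquad z=x^*-X^{\tau-1}.$$

Because $0\le z\le x^*$, Lemma 1 shows that $z$ is optimal. Its right-hand side is

$$\bar Az=\big(I^\tau+\mathfrak Z^T-\mathfrak Z^\tau,\ Z^T-Z^{\tau-1}\big). \tag{7}$$

The demand in (7) totals $m+1$. The loss on this path is therefore

$$\bar v'x^*-v'Y^T\le\bar v'z\le(m+1)\max_jv_j. \tag{8}$$

Suppose that $m\ge1$, and let $k=k(\tau)$. The definition of $\tau$ gives $z_k<1$. The vector $m\,x(R^\tau,p)$ is also optimal, its $k$th coordinate is at least $\gamma m$, and its right-hand side is $(I^\tau+m\varrho,\,mp)$. Subtracting this right-hand side from (7) leaves the single request of period $\tau$ plus

$$W_m:=\big(\mathfrak Z^T-\mathfrak Z^{T-m}-m\varrho,\ \ Z^T-Z^{T-m}-mp\big).$$

Lemma 2 now gives $\gamma m-1<c(|W_m|_1+1)$. Since $c\ge1$, we have shown that, for every fixed integer $1\le m<T$,

$$\{T-\tau=m\}\subseteq\{|W_m|_1>\gamma m/c-2\}. \tag{9}$$

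The event on the right involves only the arrivals, so it does not matter that $\tau$ depends on the future. Each of the $N=n+d$ coordinates of $W_m$ is a centered binomial variable with $m$ trials. By Hoeffding's inequality [6], such a variable exceeds $am$ in absolute value with probability at most $2e^{-2a^2m}$. For $m\ge4c/\gamma$, the event in (9) requires some coordinate to do so with $a=\gamma/(2cN)$. Hence

$$\mathbb E[T-\tau]\le\frac{4c}{\gamma}+2N\sum_{m\ge1}m\,e^{-2a^2m}<\infty .$$

Taking expectations in (8) completes the proof. □

### 5.2. Proof of Proposition 2

Consider the ratios $\varrho_i/(r_{\mathcal K}(p))_i$ with positive denominator, over all resources $i$ and all sets $\mathcal K$ of types. Let $\beta$ be the largest such ratio below one, or zero if there is none.

If $I^t\not\ge A_j$, then some resource $i$ used by $j$ has $I^t_i=0$, so that $R^t_i=\varrho_i$. Let $y=y(R^t,p)$ and $f=y_j/p_j$. If $f>0$, then $\mathcal K=\{l:y_l\ge fp_l\}$ contains $j$ and is a centroid by Lemma 3. Moreover,

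$$f\,(r_{\mathcal K}(p))_i\le(Ay)_i\le\varrho_i<(r_{\mathcal K}(p))_i,$$

where the last inequality is Assumption 1. Thus $f\le\beta$, which also holds if $f=0$. We may take $\gamma_0=(1-\beta)\min_jp_j$. □

## 6. Parameter Misspecification

### 6.1. Errors in the Probabilities

**Proof of Theorem 1(iii).** Fix $t<T$. The algorithm computes $(\tilde y,\tilde u,\tilde s)=x(\tilde R,\tilde p)$, where $\tilde R=R^t-\varrho+\tilde\varrho$. Put $f_j=\tilde y_j/\tilde p_j$, and apply these fractions to the true demand:

$$\hat y_j=f_jp_j,\qquad \hat u_j=(1-f_j)p_j,\qquad \hat s=\tilde s .$$

The support is unchanged. By Lemma 1, this vector is $x(\hat R,p)$ for $\hat R=A\hat y+\hat s$. With $\mathcal K_a=\{j:f_j\ge a\}$, we have

$$\hat R-\tilde R=\sum_jf_j(p_j-\tilde p_j)A_j=\int_0^1\big(r_{\mathcal K_a}(p)-r_{\mathcal K_a}(\tilde p)\big)\,da .$$

Each $\mathcal K_a$ with $0<a\le1$ is a centroid by Lemma 3, so $|\hat R-\tilde R|_\infty\le\Delta$. Lemma 2 then gives

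$$|f_jp_j-y_j(R^t,p)|\le E:=\kappa\big(\Delta+|\varrho-\tilde\varrho|_\infty\big).$$

An acceptance has $f_j\ge\theta_j$, and hence $y_j(R^t,p)\ge\theta_jp_j-E$. A rejection with $f_j<\theta_j$ has $u_j(R^t,p)\ge(1-\theta_j)p_j-E$. Both bounds are positive by (4), and Proposition 2 covers stockouts. The policy therefore has a margin, and Proposition 1 applies.

It remains to derive (4) from (5). Fix $j$. As $R$ moves from $0$ to $Ap$, the value $y_j(R,p)$ moves continuously from $0$ to $p_j$. Choose $R$ with $0<y_j(R,p)<p_j$. By Lemma 3, both $\mathcal K=\{l:y_l(R,p)=p_l\}$ and $\mathcal K\cup\{j\}$ are centroids. Their budgets differ by $p_jA_j$.

Consequently, $\delta$-separation with $\delta>0$ forces $A_{ij}=1$ and $p_j\ge\delta$ for all $i,j$. Then $\kappa=1$, and (5) gives $E<\delta/2\le\min_jp_j/2$, which is (4). □

**Remark 3 (On Separation).** The same two centroids give $|p_j-\tilde p_j|\le2\Delta$. Thus (5) already implies $\tilde p>0$. In the case $\delta=0$, the condition $\Delta\le\delta/4$ forces $\tilde p=p$, and (4) holds for all $\tilde\varrho$ close enough to $\varrho$.

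The example following theorem 1 in [11] measures separation in the sup norm, which is weaker than Definition 2. Under that reading we still have $\delta\le\min_jp_j$, so (5) suffices with $\delta/(4\kappa)$ in place of $\delta/4$. The tolerance $\delta/4$ itself does not suffice (Example A.4).

### 6.2. Errors in the Rewards

We use the following observation here and in Section 7:

$(*)$ If $\mathcal B$ has nonnegative reduced costs and contains the support of $x^{\mathcal K}$, then $\mathcal K$ is a centroid and $\mathcal B$ is associated with it.

Indeed, the basic solution of $\mathcal B$ at $\bar Ax^{\mathcal K}$ is then $x^{\mathcal K}$, which is nonnegative.

**Proof of Theorem 1(ii).** We may assume $\delta>0$. Let $\mathcal B$ be optimal at some $b$ under $v$. Being invertible, $\mathcal B$ contains $y_j$ or $u_j$ for every $j$. Applying $(*)$ to $\mathcal K=\{j:y_j\in\mathcal B\}$ shows that its nonbasic reduced costs are at least $\delta$.

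Fix a nonbasic variable $k$. Let $g$ be the vector supported on $\mathcal B\cup\{k\}$ with $\bar Ag=0$ and $g_k=1$. The reduced cost of $k$ is $-\sum_jv_jg_{y_j}$, and $g$ does not depend on the rewards.

*At most $d+1$ terms of this sum are nonzero.* Since $g_{u_j}=-g_{y_j}$, a nonzero term requires both $y_j$ and $u_j$ to lie in $\mathcal B\cup\{k\}$. That set has $n+d+1$ elements and contains at least one variable of each of the $n$ types.

*Every entry of $g$ is at most $c$ in absolute value.* If $k$ is a $u$- or $s$-variable, then $\bar A_k$ is a unit vector, so $-g_{\mathcal B}$ is a column of $\mathcal B^{-1}$. If $k=y_j$, then $g_{u_j}=-1$, so replacing $u_j$ by $y_j$ gives another basis. The previous case applies to that basis, the variable $u_j$, and the vector $-g$.

By (3), every nonbasic reduced cost under $\tilde v$ is therefore at least

$$\delta-(d+1)c\,|v-\tilde v|_\infty\ge\frac{\delta}{d+2}>0 .$$

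Hence $x(b)$ is also the unique solution under $\tilde v$. This holds for every $b$, so no decision of the algorithm changes. □

## 7. BudgetRatio as a Bid-Price Control

**Proof of Theorem 1(iv).** Both controls require $I^t\ge A_j$. It suffices to show, for a centroid $\mathcal K$, that (2) holds exactly when $j\in\mathcal K$. The inventories and decisions then agree by induction on $t$.

If $j\in\mathcal K$, then $j\notin\partial(\mathcal K)$. The variable $y_j$ is positive in $x^{\mathcal K}$, so it belongs to every associated basis. Thus $\bar A_j'\lambda=v_j$ for all $\lambda\in\Lambda_{\mathcal K}$, and (2) holds.

If $j\in\partial(\mathcal K)$, the right side of (2) is at least $3v_j$, and (2) fails.

Finally, let $j\notin\mathcal K\cup\partial(\mathcal K)$. For small $\epsilon>0$, the vector $b=(r_{\mathcal K}(p)-\epsilon A_j,\,p)$ is nonnegative, and by Lemma 2 the support of $x(b)$ contains that of $x^{\mathcal K}$. By $(*)$, an optimal basis $\mathcal B$ at $b$ is associated with $\mathcal K$. It contains $u_j$. If it also contained $y_j$, its basic solution at $b$ would be

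$$x^{\mathcal K}-\epsilon\,\mathbf e_{y_j}+\epsilon\,\mathbf e_{u_j},$$

whose $y_j$ coordinate is negative. Hence $y_j$ is nonbasic, $\bar A_j'\lambda(\mathcal B)\ge v_j+\delta$, and (2) fails. □

## 8. Concluding Remarks

Lemma 1 does most of the work. It keeps the remainder of the offline solution optimal, it produces the centroids to which slow restock is applied, and it turns a demand error into a budget error.

The proof also recovers the structural conclusion of [11]. Before period $\tau$, we have $X^t\le x^*$, so every decision uses a variable that is positive in the offline solution. All of these decisions are consistent with every optimal offline basis. By (9), the number of remaining periods has an exponential tail, uniformly in $T$ and $I^0$.

## Appendix A. Limits of the Printed Statement

In each example, $T$ grows through values for which the stated inventories and times are integers. The perturbation of the rewards affects the bounds by $O(1)$.

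**Example A.1 (A Threshold Above One).** Take one resource, $v=(2,1)$, $p=(0.9,0.1)$, and $\varrho=0.4$. The centroid budgets are $0$, $0.9$, and $1$, so slow restock holds. With $\alpha=1/2$, formula (6) gives $\theta_2p_2=0.25>p_2$, and type 2 is not accepted before the last period. For $I^0=T$, offline accepts everything. The regret is at least $T/10-O(1)$.

**Example A.2 (A Wrong Restock Forecast).** Keep these primitives, and use $\tilde p=p$, $\tilde\varrho=0$, and $\theta_j=1/2$. The estimates satisfy slow restock, and $\Delta=0$. Let $I^0=0.7T$. For $t\le T/10$, the estimated ratio is at most $8/9<p_1$, so type 2 is rejected. With probability tending to one, $\mathfrak Z^T\ge0.3T$ and offline accepts everything. The regret is at least $T/100-o(T)$.

**Example A.3 (A Threshold Far from One Half).** Take one resource, no restock, $v=(2,1)$, $p=(1/2,1/2)$, and $\tilde p=(3/8,5/8)$. Then $\delta=1/2$ and $\Delta=\delta/4$. With $\theta_j=1/10$, type 2 is accepted whenever $R^t\ge7/16$. For $I^0=15T/32$, this holds throughout the first $T/32$ periods. The policy earns at most $2I^0-T/64$ in expectation, whereas offline earns $2I^0-o(T)$.

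**Example A.4 (Separation in the Sup Norm).** Take resources $0,1,2,3$, no restock, and $\theta_j=1/2$. There are ten types, listed below with $k=1,2,3$. Fix rationally independent rewards within $1/10$ of the values shown.

| Type | Resources | Reward | $80p_j$ | $80\tilde p_j$ |
|---|---|---|---|---|
| $0$ | $0$ | 1 | 8 | 8 |
| $k$ | $k$ | 4 | 8 | 6 |
| $3+k$ | $0,k$ | 3 | 8 | 8 |
| $6+k$ | $k$ | 1 | 8 | 10 |

By uniqueness of solutions, distinct centroids have distinct budgets. These lie in $\frac1{10}\mathbb Z^4$, so they are at least $\delta=1/10$ apart in the sup norm. Also, $\Delta\le2/80=\delta/4$.

Let $I^0=(21,12,12,12)\,T/80$. For $R$ near $I^0/T$, the solution of $\mathrm{LP}(R,\tilde p)$ is

$$y_k=\tfrac6{80},\qquad y_{3+k}=R_k-\tfrac6{80},\qquad y_{6+k}=0,\qquad y_0=R_0-\sum_ky_{3+k}.$$

The resource prices $\lambda_0=v_0$ and $\lambda_k=v_{3+k}-v_0$ certify optimality. Here $y_0$ is near $3/80$, below the threshold $4/80$. On every path, the ratio moves by $O(\epsilon)$ during the first $\epsilon T$ periods. For a small fixed $\epsilon$, the policy therefore rejects type 0 throughout those periods.

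Any allocation earns at most $v_{3+k}I^0_k+(v_k-v_{3+k})Z^T_k$ from the types $k$, $3+k$, and $6+k$. With probability tending to one, offline attains all three bounds and also accepts every type-0 request, because doing so uses only $20T/80+o(T)$ units of resource 0. The regret is at least $v_0\epsilon T/10-o(T)$.

## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** Suppose that $w\ge0$ satisfies $\bar Aw=\bar Az$ and $\bar v'w>\bar v'z$. Because $z$ vanishes wherever $x$ does, $x+\epsilon(w-z)\ge0$ for small $\epsilon>0$. This vector has the same right-hand side as $x$ and a larger value, a contradiction. □

**Proof of Lemma 2.** Each basis is optimal on a closed, possibly empty, subsegment of the segment from $b$ to $\hat b$. These finitely many subsegments cover it. Cut the segment into consecutive pieces, each with one optimal basis $\mathcal B$. On a piece with displacement $h$, the solution changes by $\mathcal B^{-1}h$, and $|\mathcal B^{-1}h|_\infty\le c|h|_1$. Summing over the pieces proves the first bound.

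The second bound follows with $\kappa=cd$. If all entries of $A$ are one, the LP fills the types in decreasing order of reward up to a total of $\min_iR_i$. Each $y_j$ then changes by at most $|\min_iR_i-\min_i\hat R_i|\le|R-\hat R|_\infty$. □

**Proof of Lemma 3.** The support of $x^{\mathcal K}$ is contained in that of $x(R,D)$, so $x^{\mathcal K}$ is optimal by Lemma 1. For the last claim, $y_j\ge\theta_jD_j$ implies $y_j>0$, and $y_j<\theta_jD_j$ implies $u_j>0$. □

## Endnotes

¹ Slow restock and the conditions of item (iii) may instead be imposed on the unperturbed rewards. Nonoptimality of $x^{\mathcal K}$ is an open condition on $v$, so for large $T$ the perturbation creates no new centroid. Bounded horizons contribute bounded regret. In items (ii) and (iv), $\delta$-complementarity with $\delta>0$ already makes solutions unique, and no perturbation is needed.

² In [11, definition 7], $p$ may be replaced by any positive demand vector. By Lemma 1, this gives the same sets.
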